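\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}

\title{Collaborative Estimation by Several Agents and a Fusion Center:\\ Convergence of the Entire Sequence and Recovery of the True Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ColEst2L, an algorithm of Raghavan and Johansson in which agents with different Reproducing Kernel Hilbert Spaces (RKHS) estimate a function by exchanging models through a fusion center. Their main theorem asserts that a subsequence of the estimates converges, for two agents, finite dimensional spaces and square summable data. We prove that the entire sequence converges, for any number of agents and in any dimension, when the exchange of models is stable and the reciprocals of the trade-off parameters are summable. We also determine exactly the data for which this holds. In the original setting, stability means that the two spaces intersect trivially and that the fusion center makes one particular choice of pseudo-data. Otherwise even the subsequence statement fails. For noisy data that do not decay, we prove almost sure convergence and identify the limit, which is in general biased. We then give a fusion rule, using unlabeled inputs, under which the entire sequence converges to the true function. It applies to arbitrary bounded kernels, under an identifiability condition that every linear fusion rule needs. For a common input law and compatible kernels, it attains the minimax rate of estimation from the pooled data.
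\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation and Related Work}
Devices that observe the same environment often describe it through different features. Each can fit a model in its own function space, although the function of interest may lie only in the sum of these spaces. If the devices exchange models instead of measurements, two questions arise: whether the exchange converges, and whether its limit is the function that produced the measurements.

Raghavan and Johansson constructed a fusion space and transfer operators for agents with different kernels in \cite{RJacc}, and proposed an iterative algorithm in \cite{RJl4dc,RJfusion}. The algorithm, ColEst2L, is analyzed in \cite{RJ}, which is our starting point. Theorem 5.3 of \cite{RJ} states that the estimates converge along a common subsequence, for two agents with finite dimensional spaces and for square summable data. That theorem does not identify the limit or give a rate, and its hypothesis excludes persistent measurements of a nonzero function. Infinite dimensional spaces, and the question of whether the agents learn from each other, are left there as future work.

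More is known when all agents use one kernel. Collaborative regression was studied in \cite{Predd}, almost sure consistency of decentralized online learning was proved in \cite{Zhang}, and nearly minimax rates were obtained in \cite{Park} by distillation on unlabeled inputs. For different kernels and fixed data sets, \cite{AK} shows that alternating distillation degenerates to zero and repairs it with an infinite ensemble. The error of a single transfer between different feature spaces through anchor points is bounded in \cite{Hou}. None of these results covers the recursion of \cite{RJ}, or the online recovery of a function in the sum of the agents' spaces.

Several of our tools are classical. Summable perturbations of linear difference equations are treated in \cite{BL}, and stochastic approximation in infinite dimensions in \cite{Venter,WZ}. Our rate calculation follows the bias--variance analysis of online kernel learning \cite{YP,GS}. The new fusion rule compares models fitted to real and to simulated data, as in indirect inference \cite{GMR}. It uses the input law to turn marginal fits into a joint fit, as in smooth backfitting \cite{MLN}.

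\subsection{Objective and Contributions}
Our objective is to replace the subsequence in \cite[Theorem 5.3]{RJ} by the entire sequence, to remove the restrictions on the dimension, the number of agents and the decay of the data, and to determine the limit.

The contributions are the following. (i) We isolate one operator $E$ that governs the exchange of models. If its powers converge and the reciprocals of the parameters are summable, the entire sequence of estimates converges on a class of data that we characterize exactly. This class contains the data of \cite{RJ} and all bounded data (Theorem \ref{thm:main}). (ii) In the setting of \cite{RJ}, we find a necessary and sufficient condition for consistency (Theorem \ref{thm:iff}). It shows that \cite[Theorem 5.3]{RJ} is false without an additional hypothesis, and that the missing hypothesis already gives convergence of the entire sequence. (iii) For persistent noisy data, we prove almost sure convergence of ColEst2L and compute its limit. We give a fusion rule whose limit is the true function, for arbitrary bounded kernels, whenever a linear rule can achieve this (Theorem \ref{thm:noise}). (iv) We prove rates for this rule, which under stated conditions are minimax optimal (Theorem \ref{thm:rate}).

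\subsection{Outline}
Section \ref{sec:problem} states the problems and Section \ref{sec:alg} describes the algorithm. In Section \ref{sec:abs} we express an iteration through operators and study $E$. Section \ref{sec:cons} contains the convergence theorems. Section \ref{sec:ex} gives three examples and Section \ref{sec:concl} concludes. Two auxiliary lemmas are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}
We first describe the spaces and the transfer operators, and then the notions of consistency.

\subsection{The Estimation Problem}
There are $N\ge2$ agents. Agent $i$ has a measurable kernel $K^i$ on a measurable space $\mathcal X$, with separable real RKHS $H^i\ne\{0\}$, called its knowledge space. At iteration $n$ it receives $(x^i_n,y^i_n)\in\mathcal X\times\mathbb R$. The fusion space $H=H^1+\dots+H^N$ is the RKHS of $K=\sum_iK^i$. We write
\[
k^i_x=K^i(\cdot,x),\qquad k_x=K(\cdot,x),\qquad \HH=H^1\times\dots\times H^N .
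\]
We assume $K(x,x)\le\kappa^2$ for all $x$. This holds for continuous kernels on a compact set; compactness is also used in \cite[Lemma 4.1]{RJ}. The letter $C$ denotes constants that may change between occurrences.

The upload operator is the inclusion $J_i:H^i\to H$. Put $L_i=J_iJ_i^*$, which is the operator $\bar L^i$ of \cite{RJ}. The download operator $D_i:H\to H^i$ is $L_i^{1/2}$ regarded as a map into $H^i$. By Lemma \ref{lem:transfer},
\begin{equation}\label{eq:transfer}
J_i^*k_x=k^i_x,\qquad \sum_iL_i=I,\qquad J_iD_i=L_i^{1/2},\qquad \|J_i\|,\ \|D_i\|\le1 .
\end{equation}
We say that \emph{the sum is direct} if every $f\in H$ has only one decomposition $f=\sum_if^i$ with $f^i\in H^i$. For $N=2$ this means $H^1\cap H^2=\{0\}$. In that case the $H^i$ are orthogonal subspaces of $H$, $D_i=J_i^*$, and $L_i$ is the orthogonal projection $P_i$ onto $H^i$.

\begin{problem}\label{prob:est}
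With these spaces and transfer operators, estimate the map from inputs to outputs when the agents transmit only elements of their knowledge spaces.
\end{problem}

\subsection{The Analysis Problems}
Let $\bar v_n=(\bar f^1_n,\dots,\bar f^N_n)\in\HH$ be the estimates held by the agents after iteration $n$.

\begin{definition}\label{def:cons}
The data are \emph{valid} if $\sum_n(y^i_n)^2K^i(x^i_n,x^i_n)<\infty$ for every $i$. For given parameters, an algorithm is \emph{subsequentially consistent} if there is an infinite set $\mathcal I\subset\mathbb N$ such that $\{\bar v_n\}_{n\in\mathcal I}$ converges in norm for all initial estimates and all valid data. It is \emph{fully consistent} if $\mathcal I=\mathbb N$ has this property.
\end{definition}

Subsequential consistency is the property called strong consistency in \cite{RJ}. Remark \ref{rem:valid} shows that validity has the same meaning as there.

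\begin{problem}\label{prob:full}
Decide when ColEst2L is fully consistent, and find all data for which its estimates converge.
\end{problem}

\begin{problem}\label{prob:truth}
For noisy measurements of a function $f^*\in H$, find the limit of the estimates. Decide when the fusion center can make this limit equal to $f^*$, and at what rate.
\end{problem}

\section{The Estimation Algorithm}\label{sec:alg}
In this section we recall ColEst2L and write its steps in a form that does not depend on the dimension.

\subsection{Algorithm Description}
At iteration $n$, Agent $i$ updates $\bar f^i_{n-1}$ to $f^i_n$ using its new data point. The fusion center receives $v_n=(f^1_n,\dots,f^N_n)$ and computes $f_n\in H$. Agent $i$ then downloads $\bar f^i_n=c^{-1}D_if_n$, where $c>0$ is a normalizing constant.

The center has finitely many anchor points $\bar x^i_j$ for each agent. For $f\in H$ let $S_if=(f(\bar x^i_j))_j$, and put $G_i=S_i^*S_i$ and $G=\sum_iG_i$.

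By the \emph{original setting} we mean that of \cite{RJ}: $N=2$, $m=\dim H<\infty$, each family $\{k_{\bar x^i_j}\}_j$ is a basis of $H$, and
\[
c=c_d=1+\sup_{\|f\|=1}\langle f,\Pi_1\Pi_2f\rangle_H ,
\]
where $\Pi_i$ is the orthogonal projection onto $\ran L_i$. We only use that $c\le2$, and that $c=1$ when the sum is direct. Our results for this setting therefore also hold for $c=\sqrt{c_d}$ and for $c=1$.

\begin{remark}\label{rem:valid}
In \cite{RJ}, validity is square summability of $\psi^i_n=y^i_n\sum_jK^i(x^i_n,\bar x^i_j)k^i_{\bar x^i_j}$. We have $\psi^i_n=J_i^*G_iJ_i(y^i_nk^i_{x^i_n})$, and $J_i^*G_iJ_i$ is invertible in the original setting. This gives the condition in Definition \ref{def:cons}.
\end{remark}

\subsection{Estimation at the Agents}
Given $\varrho^i_n>0$, Agent $i$ solves
\[
(P1):\quad\min_{f\in H^i}\ (y^i_n-f(x^i_n))^2+\varrho^i_n\|f-\bar f^i_{n-1}\|^2_{H^i}.
\]
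Setting the gradient to zero gives
\begin{equation}\label{eq:agent}
f^i_n=\bar f^i_{n-1}+a^i_n\big(y^i_n-\bar f^i_{n-1}(x^i_n)\big)k^i_{x^i_n},
\qquad a^i_n=\frac1{\varrho^i_n+K^i(x^i_n,x^i_n)} .
\end{equation}

\subsection{Fusion at the Fusion Center}
Given $\varrho_n>0$, the center of \cite{RJ} first finds pseudo-data at the anchors and then fits them:
\begin{align*}
(P2):&\quad\text{find $\hat Y^i$ such that $f^i_n$ minimizes }\|\hat Y^i-S_iJ_if\|^2+\varrho_n\|f\|^2_{H^i}\text{ over }H^i;\\
(P3):&\quad\min_{f\in H}\ \sum_i\|\hat Y^i-S_if\|^2+\varrho_n\|f\|_H^2 .
\end{align*}

\begin{proposition}\label{prop:fusion}
Suppose that each family $\{k_{\bar x^i_j}\}_j$ spans $H$. The possible results of $(P2)$ and $(P3)$ are exactly the functions
\begin{equation}\label{eq:fusion}
f_n=(G+\varrho_nI)^{-1}\sum_i\big(G_iJ_if^i_n+\varrho_ng^i\big),
\qquad g^i\in H,\quad J_i^*g^i=f^i_n .
\end{equation}
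\end{proposition}

\begin{proof}
Write $\hat Y^i=S_iJ_if^i_n+\varrho_n\alpha^i$ and $g^i=S_i^*\alpha^i$. The normal equation of $(P2)$ is $J_i^*S_i^*(\hat Y^i-S_iJ_if^i_n)=\varrho_nf^i_n$, that is, $J_i^*g^i=f^i_n$. Every such $g^i$ occurs, because $S_i^*$ is onto. The normal equation of $(P3)$ is $(G+\varrho_nI)f_n=\sum_iS_i^*\hat Y^i$.
\end{proof}

The constraint says that $f^i_n=\sum_j\alpha^i_jk^i_{\bar x^i_j}$. It does not determine $g^i$ when $\dim H^i<\dim H$. Fusion is treated in \cite[Definition 4]{RJ} as a linear operator on the uploaded functions, which presupposes a linear choice of the coefficients $\alpha^i$. We allow every such choice.

\begin{definition}[Static fusion]
A \emph{lift} is a bounded operator $R_i:H^i\to H$ with $J_i^*R_i=I$. Static fusion is \eqref{eq:fusion} with $g^i=R_if^i_n$ for fixed lifts $R_i$.
\end{definition}

This is the fusion step of ColEst2L, and the formula is meaningful in any dimension and for any anchors. If $H^i$ is closed in $H$, the \emph{minimum norm lift} is $R_i=J_i(J_i^*J_i)^{-1}$. It equals $J_i$ when the sum is direct.

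Our second rule is designed for Problems \ref{prob:est} and \ref{prob:truth}. It leaves the agents' update and the download operators unchanged, and it is defined for all kernels.

\begin{definition}[Innovation fusion]
Let $c=1$, $f_0\in H$ and $\bar f^i_0=D_if_0$. At iteration $n$ the center picks inputs $z^i_n,w^i_n\in\mathcal X$. It solves $(P1)$ with the simulated data point $(z^i_n,f_{n-1}(z^i_n))$ in place of $(x^i_n,y^i_n)$, and calls the solution $\hat f^i_n$. It then sets
\[
f_n=f_{n-1}+\sum_iW^i_n(f^i_n-\hat f^i_n).
\]
The gain $W^i_n:H^i\to H$ is either the \emph{upload gain} $W^i_n=J_i$ or the \emph{sampled gain} $W^i_nh=h(w^i_n)k_{w^i_n}$.
\end{definition}

\begin{remark}
For a direct sum with spanning anchors, innovation fusion is still an instance of $(P2)$ and $(P3)$, with pseudo-data that depend on the past. Indeed, for any $t\in H$ the functions $g^i=f^i_n+P_{i+1}t-f^{i+1}_n$, with indices modulo $N$, satisfy $J_i^*g^i=f^i_n$ and $\sum_ig^i=t$. Hence \eqref{eq:fusion} can produce any element of $H$.
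\end{remark}

\section{Abstraction of the Algorithm}\label{sec:abs}
We now write an iteration as a fixed operator plus a perturbation, and then study the fixed operator.

\subsection{Operator for Iteration $n$}
By \eqref{eq:agent}, $v_n=Q_n\bar v_{n-1}+d_n$, where
\[
(Q_nv)^i=v^i-a^i_nv^i(x^i_n)k^i_{x^i_n},\qquad d^i_n=a^i_ny^i_nk^i_{x^i_n}.
\]
We have $\|Q_n\|\le1$ and $\|Q_n-I\|\le\kappa^2\max_i1/\varrho^i_n$. Define $D:H\to\HH$ and $R,\Gamma:\HH\to H$ by
\[
Df=(D_if)_i,\qquad Rv=\sum_iR_iv^i,\qquad \Gamma v=GRv-\sum_iG_iJ_iv^i .
\]
Static fusion then reads
\begin{equation}\label{eq:Fn}
f_n=F_nv_n,\qquad F_n=R-(G+\varrho_nI)^{-1}\Gamma,\qquad \|F_n-R\|\le\|\Gamma\|/\varrho_n .
\end{equation}

\begin{definition}
The \emph{exchange operator} of static fusion is $E=c^{-1}DR:\HH\to\HH$.
\end{definition}

Put $\epsilon_n=1/\varrho_{n-1}+\sum_i1/\varrho^i_n$, with $\varrho_0=1$. For innovation fusion the first term is omitted.

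\begin{lemma}\label{lem:rec}
With $v_0=\bar v_0$, the estimates satisfy
\begin{align*}
v_n&=(E+V_n)v_{n-1}+d_n&&\text{under static fusion},\\
f_n&=(I+V_n)f_{n-1}+\textstyle\sum_iW^i_nd^i_n&&\text{under innovation fusion}.
\end{align*}
In each case $V_n$ is a linear operator that does not depend on the outputs or the initial estimates. Moreover $\|V_n\|\le C\epsilon_n$, with $C$ independent of the inputs and the parameters.
\end{lemma}

\begin{proof}
For static fusion let $E_0=I$ and $E_n=c^{-1}DF_n$, so that $\bar v_n=E_nv_n$. Take $V_n=Q_n(E_{n-1}-E)+(Q_n-I)E$ and use \eqref{eq:Fn}. For innovation fusion, \eqref{eq:agent} and $\bar f^i_{n-1}=D_if_{n-1}$ show that $f^i_n-\hat f^i_n-d^i_n$ is a linear function of $f_{n-1}$, of norm at most $3\kappa^2/\varrho^i_n$. Also $\|W^i_n\|\le\max(1,\kappa^2)$.
\end{proof}

\subsection{The Exchange Operator}

\begin{lemma}\label{lem:stable}
If the sum is direct, $R_i=J_i$ and $c=1$, then $E=I$. More generally, $E^n$ converges strongly if each $H^i$ is closed in $H$, the lifts have minimum norm, and $c\ge\|RD\|$.
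\end{lemma}

\begin{proof}
In the first case the blocks of $E$ are $J_i^*J_j=\delta_{ij}I$. In the second, $J_i(J_i^*J_i)^{-1/2}J_i^*$ is positive and has square $L_i$, so $D_i=(J_i^*J_i)^{-1/2}J_i^*$. Hence $RD=\sum_iJ_i(J_i^*J_i)^{-3/2}J_i^*$ is positive. The powers of the positive contraction $RD/c$ converge strongly by the spectral theorem, and $E^n=c^{-1}D(RD/c)^{n-1}R$.
\end{proof}

\begin{lemma}\label{lem:tri}
In the original setting, exactly one of the following holds:
\begin{enumerate}
\item[(a)] $H^1\cap H^2=\{0\}$ and $R_i=J_i$ for $i=1,2$, so that $E=I$;
\item[(b)] the spectral radius $\rho(E)$ exceeds $1$;
\item[(c)] $E=I+B$ with $B$ nilpotent and nonzero.
\end{enumerate}
If $H^1\cap H^2\ne\{0\}$, then $\rho(E)\ge\sqrt2$ for every choice of lifts.
\end{lemma}

\begin{proof}
Suppose $H^1\cap H^2\ne\{0\}$. Since $H^1=\ran L_1$ and $H^2=\ran(I-L_1)$, the operator $L_1$ is not a projection. So there is $e\ne0$ with $L_ie=\lambda_ie$, where $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2=1$. By \eqref{eq:transfer}, $L_iR_iD_i=J_iD_i=L_i^{1/2}$. Thus, for all $f\in H$,
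\[
\langle RDf,e\rangle=\sum_i\lambda_i^{-1}\langle L_iR_iD_if,e\rangle
=\big(\lambda_1^{-1/2}+\lambda_2^{-1/2}\big)\langle f,e\rangle .
\]
The factor is an eigenvalue of $(RD)^*$, and it is at least $2\sqrt2$ by convexity. Since $RD$ and $DR$ have the same nonzero eigenvalues and $c\le2$, we get $\rho(E)\ge\sqrt2$.

Now suppose the sum is direct. Then $c=1$ and the diagonal blocks of $E$ are $J_i^*R_i=I$, so $\tr E=m=\dim\HH$. If $\rho(E)\le1$, then $m$ eigenvalues in the closed unit disc have sum $m$, so they all equal $1$. Thus $E-I$ is nilpotent. It vanishes exactly when $R=D^{-1}$, that is, when $R_i=J_i$ for both $i$.
\end{proof}

\section{Consistency of the Algorithm}\label{sec:cons}
We solve Problem \ref{prob:full} in the first two subsections, and Problem \ref{prob:truth} in the last two.

\subsection{Uniform Boundedness of the Estimates}

\begin{lemma}\label{lem:pert}
Let $u_n=(E+V_n)u_{n-1}+b_n$ in a Hilbert space, where $M=\sup_{n\ge0}\|E^n\|$ and $\nu=\sum_n\|V_n\|$ are finite. Put $s_n=\sum_{k=1}^nE^{n-k}b_k$. Then
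\begin{equation}\label{eq:bound}
\sup_n\|u_n\|\le e^{M\nu}\Big(M\|u_0\|+\sup_n\|s_n\|\Big).
\end{equation}
If $E^n$ converges strongly, then $\{u_n\}$ converges if and only if $\{s_n\}$ does.
\end{lemma}

\begin{proof}
By induction,
\begin{equation}\label{eq:voc}
u_n=E^nu_0+\sum_{k=1}^nE^{n-k}V_ku_{k-1}+s_n .
\end{equation}
Hence $\|u_n\|\le M\|u_0\|+\|s_n\|+M\sum_{k\le n}\|V_k\|\|u_{k-1}\|$, and the discrete Gronwall inequality gives \eqref{eq:bound}. Now let $E^n\to P$ strongly. If either sequence converges, then $\{u_n\}$ is bounded, so $\sum_k\|V_ku_{k-1}\|<\infty$. Dominated convergence in \eqref{eq:voc} gives $u_n-s_n\to Pu_0+\sum_kPV_ku_{k-1}$.
\end{proof}

\subsection{Main Result}
In \cite{RJ} the parameters are only required to diverge, but the operators are re-indexed along a rapidly converging subsequence before the main theorem is proved. We replace this step by the explicit condition $\sum_n\epsilon_n<\infty$, which any divergent parameters satisfy after re-indexing. Subsection \ref{ex:rot} shows that the condition cannot be dropped, even for subsequential consistency.

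\begin{theorem}\label{thm:main}
Let $N$ and the dimensions of the knowledge spaces be arbitrary, and let $\sum_n\epsilon_n<\infty$.
\begin{enumerate}
\item[(i)] Consider static fusion, and suppose $E^n$ converges strongly, as in Lemma \ref{lem:stable}. The entire sequence $\{v_n\}$ converges in norm if and only if $\sum_{k\le n}E^{n-k}d_k$ converges as $n\to\infty$. In that case $\{f_n\}$ and $\{\bar v_n\}$ converge too.
\item[(ii)] Consider innovation fusion, with any kernels and any $z^i_n,w^i_n$. The entire sequence $\{f_n\}$ converges in norm if and only if the series $\sum_n\sum_iW^i_nd^i_n$ converges. In that case $\{\bar v_n\}$ converges too.
\item[(iii)] Both criteria hold if $\sum_n\|d_n\|<\infty$, and in particular if the data are valid or the outputs are bounded. So both algorithms are fully consistent. The limit is a bounded linear function of the initial estimate and $\{d_n\}\in\ell^1(\HH)$, with a bound independent of the inputs. If $E=I$, then
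\[
\|v_n-v_\infty\|\le C\Big(\|v_0\|+\sum_k\|d_k\|\Big)\sum_{k>n}\epsilon_k+C\sum_{k>n}\|d_k\| ,
\]
with $C$ independent of the data. Under innovation fusion the same estimate holds with $f$ in place of $v$.
\item[(iv)] If $\dim H<\infty$ and $\{E^n\}$ is merely bounded, static fusion is subsequentially consistent, with an index set that depends only on $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalences in (i) and (ii) follow from Lemmas \ref{lem:rec} and \ref{lem:pert}. The other sequences converge by \eqref{eq:Fn} and $\bar v_n=c^{-1}Df_n$.

If $\sum_n\|d_n\|<\infty$, both criteria hold by dominated convergence. We have $\|d^i_n\|\le|y^i_n|K^i(x^i_n,x^i_n)^{1/2}/\varrho^i_n$, and the numerator is bounded for valid data and for bounded outputs. For fixed inputs, $v_n$ is linear in $(v_0,\{d_k\})$, and \eqref{eq:bound} gives
\[
\|v_n\|\le Me^{M\nu}\Big(\|v_0\|+\sum_k\|d_k\|\Big),\qquad \nu\le C\sum_k\epsilon_k .
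\]
Linearity and this bound pass to the limit. If $E=I$, we sum $v_k-v_{k-1}=V_kv_{k-1}+d_k$ over $k>n$. The same argument applies to innovation fusion. This proves (iii).

For (iv), a diagonal argument gives $n_j\to\infty$ such that $E^{n_j-k}$ converges for every $k\ge0$. For valid data, $\sum_k\|d_k\|<\infty$ and $\{v_n\}$ is bounded by \eqref{eq:bound}. Dominated convergence in \eqref{eq:voc} shows that $v_{n_j}$ converges, and hence so does $\bar v_{n_j}$.
\end{proof}

In the original setting, the hypothesis on $E$ is necessary.

\begin{theorem}\label{thm:iff}
For static fusion in the original setting, the following are equivalent:
\begin{enumerate}
\item[(i)] $H^1\cap H^2=\{0\}$ and $R_i=J_i$ for $i=1,2$;
\item[(ii)] the algorithm is fully consistent for all parameters with $\sum_n\epsilon_n<\infty$;
\item[(iii)] it is subsequentially consistent for some parameters with $\sum_nn^{2m}\epsilon_n<\infty$.
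\end{enumerate}
Moreover, suppose $\rho(E)>1$, which holds whenever $H^1\cap H^2\ne\{0\}$. Then for all parameters that diverge to $\infty$ and every initial estimate, there are data with a single nonzero output for which $\|\bar v_n\|\to\infty$ geometrically.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Suppose (i) fails, so that (b) or (c) of Lemma \ref{lem:tri} holds.

For an agent $i$ and a point $x$, let $u\in\HH$ have $i$th component $k^i_x$ and other component zero. These vectors span $\HH$. Take all inputs equal to $x$ and all outputs zero, except $y^i_{n_0}$. Such data are valid. We have $v_{n_0}=v'+tu$, where $t=a^i_{n_0}y^i_{n_0}$ can be chosen freely and $v'$ does not depend on $t$. For $n>n_0$,
\[
v_n=(E+V_n)v_{n-1},\qquad \|\bar v_{n-1}\|\ge\|Q_n\bar v_{n-1}\|=\|v_n\| .
\]
It suffices to choose $u$, $n_0$ and $t$ so that $\|v_n\|\to\infty$.

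\emph{Case (b), assuming only $\epsilon_n\to0$.} Split $\HH=\HH_+\oplus\HH_-$ into the invariant subspaces of $E$ for the eigenvalues of modulus greater than $1$ and at most $1$. There are numbers $1<q_-<q<q_+$ and norms on these subspaces such that $|Ev|\ge q_+|v|$ on $\HH_+$ and $|Ev|\le q_-|v|$ on $\HH_-$. Put $|v|=|v_+|+|v_-|$. Choose $u$ with $u_+\ne0$, and $M>0$ with $|u_-|<M|u_+|$.

Let $|v_-|\le M|v_+|$, and let $V$ have operator norm at most $\delta$ for $|\cdot|$. If $\delta$ is small enough, $w=(E+V)v$ satisfies
\[
|w_+|\ge\big(q_+-\delta(1+M)\big)|v_+|\ge q|v_+|,\qquad
|w_-|\le\big(Mq_-+\delta(1+M)\big)|v_+|\le Mq|v_+| .
\]
So the cone $\{|v_-|\le M|v_+|\}$ is preserved, and $|v_+|$ grows by a factor of at least $q$. Choose $n_0$ so that $|V_n|\le\delta$ for $n>n_0$. For large $t$, the vector $v_{n_0}$ is a nonzero element of the cone, and $\|v_n\|$ grows geometrically.

\emph{Case (c), assuming $\sum_nn^{2m}\epsilon_n<\infty$.} Let $B^p\ne0=B^{p+1}$, so that $1\le p<m$. Choose $u$ with $B^pu\ne0$. The vectors $\tilde v_n=E^{-(n-n_0)}v_n$ satisfy
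\[
\tilde v_n=(I+\tilde V_n)\tilde v_{n-1},\qquad \tilde V_n=E^{-(n-n_0)}V_nE^{n-1-n_0}.
\]
Since $\|E^{\pm j}\|\le C(1+j)^p$, we have $\|\tilde V_n\|\le Cn^{2p}\epsilon_n$, with $C$ independent of $n_0$. Hence $\tilde v_n\to\Psi v_{n_0}$, where $\Psi$ does not depend on $t$ and
\[
\|\Psi-I\|\le\exp\Big(C\sum_{n>n_0}n^{2p}\epsilon_n\Big)-1 .
\]
Choose $n_0$ so large that $B^p\Psi u\ne0$, and then $t$ so that $B^p\Psi v_{n_0}\ne0$. As $E^j/\binom jp\to B^p$, we get $v_n/\binom{n-n_0}p\to B^p\Psi v_{n_0}$. Thus $\|v_n\|\to\infty$.
\end{proof}

\begin{remark}
When (i) fails, no subsequence converges for the data constructed above, however fast the parameters grow. So \cite[Theorem 5.3]{RJ} needs (i) as a hypothesis. Its proof relies on the bound $1$ for the limiting norm of the fusion operator \cite[Lemma 4.3]{RJ}, to which Subsection \ref{ex:scalar} gives a counterexample.
\end{remark}

\subsection{Convergence under Persistent Noise}
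With summable steps the estimates in general keep a trace of their initial value. To estimate a function from noisy data, we now allow steps that are not summable.

\begin{assumption}\label{ass:noise}
The vectors $(x^i_n,y^i_n)_{i\le N}$ are independent and identically distributed over $n$. The input $x^i_n$ has law $\mu_i$, and
\[
\EE[y^i_n\mid x^i_n]=f^*(x^i_n),\qquad \EE[(y^i_n)^2\mid x^i_n]\le\sigma^2
\]
for some $f^*\in H$. The points $z^i_n,w^i_n$ have law $\mu_i$ and are independent of each other and of the data. The initial estimates are deterministic.
\end{assumption}

The laws $\mu_i$ may have disjoint supports. Given deterministic steps $\eta_n>0$, we use one of two tunings. The \emph{plain tuning} is $\varrho^i_n=1/\eta_n$, for which $|a^i_n-\eta_n|\le\kappa^2\eta_n^2$. The \emph{exact tuning} requires $\eta_n\kappa^2<1$, and uses the parameter $1/\eta_n-K^i(x,x)$ whenever $(P1)$ is solved at an input $x$. It gives $a^i_n=\eta_n$.

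Define $\Sigma_i:H\to H$ by $\Sigma_if=\int f(x)k_x\,d\mu_i(x)$, and let
\[
\NN=\bigcap_i\ker(J_i^*\Sigma_i)
=\Big\{g\in H:\ \int gh\,d\mu_i=0\ \text{ for all $i$ and all }h\in H^i\Big\}.
\]
An operator $A$ is \emph{cocoercive} if $\langle Au,u\rangle\ge\delta\|Au\|^2$ for some $\delta>0$ and all $u$. Bounded positive self-adjoint operators are cocoercive.

A fusion rule is \emph{linear} if $f_n$ and $\bar v_n$ are bounded affine functions of $v_1,\dots,v_n$. The coefficients may be random and may depend on the $\mu_i$. They must be independent of the agents' data and must not depend on $f^*$. Both rules of Section \ref{sec:alg} are linear.

\begin{theorem}\label{thm:noise}
Let Assumption \ref{ass:noise} hold, with $\sum_n\eta_n=\infty$, $\sum_n\eta_n^2<\infty$ and either tuning.
\begin{enumerate}
\item[(i)] Consider static fusion for a direct sum, with $R_i=J_i$ and $c=1$, and identify $\HH$ with $H$. Let $\varrho_n$ be deterministic, with $\sum_n|1/\varrho_n-\theta\eta_n|<\infty$ for some $\theta\ge0$. Put
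\[
A_\theta=\sum_iP_i\Sigma_iP_i+\theta\Gamma,\qquad b=\sum_iP_i\Sigma_if^* .
\]
If $A_\theta$ is cocoercive and $b\in\ran A_\theta$, then $f_n$ converges in $H$, almost surely and in mean square, to a solution of $A_\theta f=b$.
\item[(ii)] Consider innovation fusion, with arbitrary kernels. Use the sampled gain, or either gain if all the $\mu_i$ are equal. Then $f_n$ converges in $H$, almost surely and in mean square, to an element of $f^*+\NN$. If $\NN=\{0\}$, then $f_n\to f^*$ and $\bar f^i_n\to D_if^*$.
\item[(iii)] Under the exact tuning, a linear fusion rule with $\EE\|f_n-f^*\|^2\to0$ for all $f^*\in H$ exists if and only if $\NN=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\FF_n$ be generated by the random variables of the first $n$ iterations. For (i) and (ii) we verify the hypotheses of Lemma \ref{lem:sa}.

(i) Let $A_\theta f^\circ=b$, $e_n=f_n-f^\circ$ and $r^i_n=(y^i_n-(P_if_{n-1})(x^i_n))k^i_{x^i_n}$. By \eqref{eq:agent} and \eqref{eq:Fn},
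\[
f_n=\big(I-(G+\varrho_nI)^{-1}\Gamma\big)\Big(f_{n-1}+\sum_ia^i_nr^i_n\Big).
\]
We have $\EE[\sum_ir^i_n\mid\FF_{n-1}]=b-A_0f_{n-1}$ and $\EE\|r^i_n\|^2\le C(1+\EE\|e_{n-1}\|^2)$. Let $\xi_n$ be $\sum_ir^i_n$ minus its conditional mean. Then $e_n=(I-\eta_nA_\theta)e_{n-1}+\eta_n\xi_n+p_n$, where
\[
p_n=\big(\theta\eta_nI-(G+\varrho_nI)^{-1}\big)\Gamma f_{n-1}
+\sum_i(a^i_n-\eta_n)r^i_n-(G+\varrho_nI)^{-1}\Gamma\sum_ia^i_nr^i_n .
\]
Since $\|(G+\varrho_nI)^{-1}-\varrho_n^{-1}I\|\le\|G\|\varrho_n^{-2}$, the lemma applies with the summable sequence $\pi_n=C(|1/\varrho_n-\theta\eta_n|+\varrho_n^{-2}+\eta_n^2)$.

(ii) Let $e_n=f_n-f^*$ and
\begin{equation}\label{eq:h}
h^i_n=\big(y^i_n-\bar f^i_{n-1}(x^i_n)\big)k^i_{x^i_n}
-\big(f_{n-1}(z^i_n)-\bar f^i_{n-1}(z^i_n)\big)k^i_{z^i_n}.
\end{equation}
The points $x^i_n$ and $z^i_n$ have the same law, so the terms in $\bar f^i_{n-1}$ cancel in the mean. Thus
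\[
\EE[h^i_n\mid\FF_{n-1}]=-J_i^*\Sigma_ie_{n-1},\qquad \EE\|h^i_n\|^2\le C(1+\EE\|e_{n-1}\|^2).
\]
The sampled gain is bounded, is independent of $(h^i_n,\FF_{n-1})$, and has mean $\Sigma_iJ_i$. Therefore $\EE[\sum_iW^i_nh^i_n\mid\FF_{n-1}]=-Ae_{n-1}$, where
\begin{equation}\label{eq:A}
A=\sum_i\Sigma_iL_i\Sigma_i\quad\text{(sampled gain)},\qquad
A=\sum_iL_i\Sigma=\Sigma\quad\text{(upload gain, all $\Sigma_i=\Sigma$)} .
\end{equation}
Both operators are positive and self-adjoint, with kernel $\NN$. For the first, $\langle Ag,g\rangle=\sum_i\|J_i^*\Sigma_ig\|^2$. For the second, $\|\Sigma g\|^2=\sum_i\|J_i^*\Sigma g\|^2$ by \eqref{eq:transfer}.

Put $\xi_n=\sum_iW^i_nh^i_n+Ae_{n-1}$. Under the exact tuning, $f^i_n-\hat f^i_n=\eta_nh^i_n$, and so
\begin{equation}\label{eq:err}
e_n=(I-\eta_nA)e_{n-1}+\eta_n\xi_n .
\end{equation}
The plain tuning adds a term $p_n$ with $\EE\|p_n\|^2\le C\eta_n^4(1+\EE\|e_{n-1}\|^2)$. The lemma applies in both cases.

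(iii) Sufficiency follows from (ii). For necessity, take any linear rule, and let $\EE'$ denote expectation conditional on its coefficients. By \eqref{eq:agent},
\begin{equation}\label{eq:mean}
\EE'f^i_n=\big(I-\eta_nJ_i^*\Sigma_iJ_i\big)\EE'\bar f^i_{n-1}+\eta_nJ_i^*\Sigma_if^* .
\end{equation}
Let $0\ne g\in\NN$. By induction, $\EE'f_n$ is the same for $f^*=g$ and $f^*=-g$. By Jensen's inequality and the parallelogram law, the two mean square errors have sum at least $2\|g\|^2$ for every $n$.
\end{proof}

\begin{remark}\label{rem:bias}
For $\theta=0$, the hypotheses on $A_\theta$ and $b$ hold whenever $f^*$ has a best approximation from each $H^i$ in $L^2(\mu_i)$. Each agent then converges to such an approximation. In finite dimensions with $A_0$ invertible, they hold for all small $\theta$.

The limit in (i) can equal $f^*$ for every $f^*$ only if $A_\theta=\sum_iP_i\Sigma_i$. In the original setting the diagonal blocks $P_i(G-G_i)P_i$ of $\Gamma$ are nonzero. The identity then forces $\theta=0$ and $H^1\perp H^2$ in both $L^2(\mu_1)$ and $L^2(\mu_2)$. By contrast, for a direct sum with $\NN=\{0\}$, innovation fusion gives each agent its true component $P_if^*$.
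\end{remark}

\begin{remark}
A linear rule needs some information on the input laws. Take $K^1=1$ and $K^2(x,x')=xx'$, with a common input law on $\{-1,1\}$ of mean $t$. The pairs $(t,f^*)=(0,1+x)$ and $(\frac12,\frac23(1+x))$ give the same recursion \eqref{eq:mean}, although $\NN=\{0\}$ for both.
\end{remark}

\subsection{Rates of Convergence}

\begin{theorem}\label{thm:rate}
Consider innovation fusion as in Theorem \ref{thm:noise}(ii), under Assumption \ref{ass:noise} and with the exact tuning. Let $A$ be given by \eqref{eq:A}.
\begin{enumerate}
\item[(i)] Let $\dim H<\infty$ and $\NN=\{0\}$. If $\eta_n=a/(n+n_0)$, with $2a\lambda_{\min}(A)>1$ and $n_0\ge a\kappa^2$, then $\EE\|f_n-f^*\|_H^2=O(1/n)$.
\item[(ii)] Let all $\mu_i$ equal $\mu$, use the upload gain, and let $f_0=0$. Suppose $f^*=\Sigma^rg$ with $r>0$ and $g\in H$. Put $\Lambda=\sum_iL_i\Sigma L_i$, and let $\beta\in(0,1]$ satisfy
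\begin{equation}\label{eq:cap}
\tr\big((\Sigma+\lambda I)^{-1}\Lambda\big)\le C\lambda^{-\beta}\qquad(0<\lambda\le1).
\end{equation}
This always holds for $\beta=1$. For large $T$, running $T$ iterations with the constant step $\eta=T^{-(2r+\beta)/(2r+\beta+1)}$ gives
\[
\EE\|f_T-f^*\|_H^2\le C\,T^{-2r/(2r+\beta+1)},
\]
uniformly for bounded $\|g\|$ and $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sequence $\delta_n=\EE\|e_n\|^2$ is bounded by Theorem \ref{thm:noise}. Fix $1<\gamma<2a\lambda_{\min}(A)$. For large $n$, \eqref{eq:err} gives $\delta_n\le(1-\gamma/n)\delta_{n-1}+C/n^2$. If $C'\ge C/(\gamma-1)$, then $\delta_{n-1}\le C'/(n-1)$ implies $\delta_n\le C'/n$. Take $C'$ large enough to start the induction.

(ii) Since $L_ik_x=J_ik^i_x$, we have $\tr\Lambda=\sum_i\int\|J_ik^i_x\|^2d\mu\le\kappa^2$. This gives \eqref{eq:cap} for $\beta=1$.

Conditionally on $\FF_{n-1}$ and on its own input, each scalar coefficient in \eqref{eq:h} has second moment at most $C(1+\|e_{n-1}\|^2)$. Centering does not increase second moments. So, for every bounded self-adjoint $U$,
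\[
\EE\|U\xi_n\|^2\le C(1+\delta_{n-1})\sum_i\int\|UL_ik_x\|^2d\mu(x)=C(1+\delta_{n-1})\tr(U^2\Lambda).
\]
Put $\lambda=1/(\eta T)=T^{-1/(2r+\beta+1)}$, so that $\eta\lambda^{-\beta}=\lambda^{2r}$. For $0\le s\le\kappa^2$,
\[
\eta\sum_{j=0}^{T-1}(1-\eta s)^{2j}\le\min(1/\lambda,1/s)\le\frac2{s+\lambda}.
\]
By \eqref{eq:err}, $e_n=-(I-\eta\Sigma)^nf^*+\eta\sum_{k\le n}(I-\eta\Sigma)^{n-k}\xi_k$, and the terms are orthogonal in mean square. Let $\bar\delta=\max_{k\le T}\delta_k$, which is finite. The last two displays and \eqref{eq:cap} give
\[
\delta_n\le\|(I-\eta\Sigma)^nf^*\|^2+C(1+\bar\delta)\lambda^{2r}\qquad(n\le T).
\]
For large $T$ we have $C\lambda^{2r}\le1/2$, and hence $\bar\delta\le2\|f^*\|^2+1$. Finally,
\[
\|(I-\eta\Sigma)^Tf^*\|\le\|g\|\sup_{s\ge0}s^re^{-s/\lambda}\le(r\lambda)^r\|g\| .
\]
Thus $\delta_T\le C\lambda^{2r}$.
\end{proof}

\begin{remark}[Optimality]
Call the kernels \emph{compatible} if $\|L_if\|_{L^2(\mu)}\le C\|f\|_{L^2(\mu)}$ for all $i$ and all $f\in H$. For a direct sum of two spaces, it suffices that they make a positive angle in $L^2(\mu)$. Compatibility gives $\Lambda\preceq C\Sigma$. If also the $j$th eigenvalue $s_j$ of $\Sigma$ is of order $j^{-1/\beta}$ with $\beta<1$, then \eqref{eq:cap} holds, because $\sum_js_j/(s_j+\lambda)\le C\lambda^{-\beta}$.

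For such eigenvalues, Blanchard and M\"ucke \cite{BM} prove that the minimax error in the norm of $H$, from $n$ independent noisy samples and over $\{\Sigma^rg:\|g\|\le1\}$, has order $n^{-r/(2r+\beta+1)}$. So, for fixed $N$, an estimator given all $NT$ data points cannot improve on the order in Theorem \ref{thm:rate}(ii).
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Divergence for Identical Agents}\label{ex:scalar}
Let $\mathcal X=[0,1]$ and $K^1=K^2=1/2$, with one anchor for each agent. All functions are constants, $L_i=I/2$ and $c_d=2$. Each anchor has Gram matrix $1$ for the kernel $K$, so the hypothesis of \cite[Lemma 4.3]{RJ} holds. Problem $(P2)$ has the unique solution $\hat Y^i=(1+2\varrho_n)f^i_n$, and $(P3)$ gives
\[
f_n=\frac{1+2\varrho_n}{2+\varrho_n}\,(f^1_n+f^2_n).
\]
The norm of this map from $H\times H$ to $H$ tends to $2\sqrt2$. With zero outputs, $\varrho^i_n=\varrho_n$ and $\bar f^1_0=\bar f^2_0=1$, we obtain
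\[
\bar f^i_n=\frac{\sqrt2\,\varrho_n}{2+\varrho_n}\,\bar f^i_{n-1}.
\]
The estimates diverge for every sequence $\varrho_n\to\infty$.

\subsection{Slowly Growing Parameters}\label{ex:rot}
Let $\mathcal X=[0,2\pi]$, $K^1(x,x')=\cos(x-x')$, $K^2=1$, $R_i=J_i$ and $c=1$, so that $E=I$. Take zero outputs, $\bar f^1_0=\sin$ and $\bar f^2_0=0$. Suppose $\sum_n1/\varrho^1_n=\infty$, so that $\sum_na^1_n=\infty$.

Write $\bar f^1_{n-1}=\ell\sin(\cdot-\vartheta)$ and choose $x^1_n=\vartheta+\phi_n$ modulo $2\pi$. By \eqref{eq:agent},
\[
f^1_n=\ell\big[(1-a^1_n\sin^2\phi_n)\sin(\cdot-\vartheta)-a^1_n\sin\phi_n\cos\phi_n\cos(\cdot-\vartheta)\big].
\]
This step increases $\vartheta$ by $a^1_n\phi_n(1+O(\phi_n^2))$ and multiplies $\ell$ by $1-O(a^1_n\phi_n^2)$.

Fix any infinite $\mathcal I\subset\mathbb N$ and a small $\phi>0$. In stage $l=1,2,\dots$, use $\phi_n=2^{-l}\phi$ until the sum of $a^1_n\phi_n$ over the stage first exceeds $1$. Then use $\phi_n=0$ until the next index in $\mathcal I$, which ends the stage. In total $\sum_na^1_n\phi_n^2\le2\phi$. By \eqref{eq:Fn}, fusion at iteration $n$ moves the state by at most $\|\Gamma\|\|v_n\|/\varrho_n$, and $\|v_n\|\le\exp(\|\Gamma\|\sum_{k\ge1}1/\varrho_k)$.

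Hence, if $\phi$ and $\sum_{k\ge1}1/\varrho_k$ are small enough, $\ell$ stays above $1/2$ and every stage advances $\vartheta$ by an amount in $[1/2,2]$. The estimates do not converge along $\mathcal I$. As $\mathcal I$ was arbitrary, the algorithm is not subsequentially consistent.

\subsection{Polynomial and Exponential Features}
In the numerical example of \cite{RJ}, $H^1=\spn\{1,x,x^2\}$ and $H^2=\spn\{e^x,e^{-x}\}$. Agent 1 samples from $[-5,5]$ and Agent 2 from $\{5\le|x|\le10\}$. Let $\mu_1$ and $\mu_2$ have even densities on these sets. The sum is direct, so static fusion with $R_i=J_i$ is fully consistent when $\sum_n\epsilon_n<\infty$. Under persistent noise, however, the limit in Theorem \ref{thm:noise}(i) differs from $f^*$ for some $f^*$. This follows from Remark \ref{rem:bias}, since $\int e^x\,d\mu_1\ne0$.

We claim that $\NN=\{0\}$. The space $\NN$ is invariant under $x\mapsto-x$, so it suffices to exclude nonzero even and odd elements. Such an element $g$ is not in $H^1$, as it would then be orthogonal to itself in $L^2(\mu_1)$.

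If $g$ is even, it is orthogonal in $L^2(\mu_1)$ to all polynomials of degree at most $3$. It therefore has at least four zeros in $(-5,5)$. Since $g^{(4)}$ is a nonzero multiple of $\cosh$, Rolle's theorem shows that $g$ has no other zeros. So the even function $g\cosh$ has a fixed sign for $|x|\ge5$, which contradicts $\int g\cosh\,d\mu_2=0$. If $g$ is odd, it has at least three zeros in $(-5,5)$, and $g'''$ is a nonzero multiple of $\cosh$. Then $g\sinh$ has a fixed sign for $|x|\ge5$, again a contradiction.

Thus innovation fusion with the sampled gain recovers every $f^*\in H$ almost surely, with mean square error $O(1/n)$, although the agents share no features and observe different regions.

\section{Conclusion and Future Work}\label{sec:concl}
We proved convergence of the entire sequence of estimates for any number of agents and in any dimension, and found the exact condition for consistency in the original setting. For noisy data we identified the limit of static fusion. We also showed that innovation fusion recovers the true function whenever a linear rule can.

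Three questions remain. We have not characterized the behavior of static fusion for arbitrary inputs when $\sum_n1/\varrho_n=\infty$. The step in Theorem \ref{thm:rate}(ii) depends on the horizon and the smoothness, and an adaptive choice would be useful. Finally, we do not know the optimal rate in infinite dimensions when the input laws differ or the kernels are not compatible.

\appendix
\section{Appendix}

\subsection{Knowledge Spaces and Transfer Operators}
The following facts are known \cite{Aronszajn,RJacc}. We include the short proof for $N$ agents.

\begin{lemma}\label{lem:transfer}
The relations \eqref{eq:transfer} hold. If the sum is direct, the $J_i$ are isometries with orthogonal ranges, $L_i=P_i$ and $D_i=J_i^*$.
\end{lemma}

\begin{proof}
By Aronszajn's theorem on sums of kernels, $\|f\|_H^2$ is the minimum of $\sum_i\|f^i\|_{H^i}^2$ over all decompositions $f=\sum_if^i$. Hence $\|J_i\|\le1$. For $h\in H^i$ we have $\langle J_i^*k_x,h\rangle=h(x)$, so $J_i^*k_x=k^i_x$. It follows that $\sum_iL_ik_x=k_x$ for all $x$, and so $\sum_iL_i=I$.

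Let $J_i^*=D_iL_i^{1/2}$ be the polar decomposition. Then $D_i^*D_i$ is the projection onto the closure of $\ran L_i^{1/2}$. Thus $\|D_i\|\le1$ and $J_iD_i=L_i^{1/2}D_i^*D_i=L_i^{1/2}$, so $D_i$ is the download operator.

For a direct sum, the norm formula shows that $v\mapsto\sum_iJ_iv^i$ is unitary. So $L_i=P_i=L_i^{1/2}$, and $D_i=J_i^*$ because $J_i$ is injective.
\end{proof}

\subsection{The Lemma Used in Theorem \ref{thm:noise}}
The next lemma is a variant of classical results on stochastic approximation \cite{Venter,WZ}. We prove it in the form that we need, in which $A$ may have a kernel and need not have closed range.

\begin{lemma}\label{lem:sa}
Let $A$ be a bounded cocoercive operator on a separable Hilbert space. Let $\eta_n>0$ and $\pi_n\ge0$ be deterministic, with $\sum_n\eta_n=\infty$ and $\sum_n(\eta_n^2+\pi_n)<\infty$. Suppose $e_0$ is deterministic and
\[
e_n=(I-\eta_nA)e_{n-1}+\eta_n\xi_n+p_n ,
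\]
where $\xi_n$ and $p_n$ are $\FF_n$-measurable, $\EE[\xi_n\mid\FF_{n-1}]=0$, and
\[
\EE\|\xi_n\|^2\le C(1+\EE\|e_{n-1}\|^2),\qquad \EE\|p_n\|^2\le\pi_n^2(1+\EE\|e_{n-1}\|^2).
\]
Then $e_n$ converges in norm, almost surely and in mean square, to a random element of $\ker A$.
\end{lemma}

\begin{proof}
Let $\delta$ be the cocoercivity constant. All second moments are finite, so we may restrict attention to indices so large that $\eta_n\le\delta$. For these,
\begin{equation}\label{eq:descent}
\|(I-\eta_nA)u\|^2\le\|u\|^2-\delta\eta_n\|Au\|^2 .
\end{equation}

\emph{The unperturbed recursion.} Put $\Phi_{n,k}=\prod_{j=k+1}^n(I-\eta_jA)$. By \eqref{eq:descent}, $\sum_n\eta_{n+1}\|A\Phi_{n,k}u\|^2<\infty$. The numbers $\|A\Phi_{n,k}u\|=\|\Phi_{n,k}Au\|$ are nonincreasing in $n$, so they tend to zero. Thus $\Phi_{n,k}\to0$ on the closure of $\ran A$. A contraction and its adjoint have the same fixed vectors, so $\ker A=\ker A^*=(\ran A)^\perp$. Hence $\Phi_{n,k}$ converges strongly, as $n\to\infty$, to the orthogonal projection $P$ onto $\ker A$.

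\emph{Second moments.} Put $\alpha_n=(1+\EE\|e_n\|^2)^{1/2}$. The martingale property and Minkowski's inequality give $\alpha_n\le(1+C\eta_n^2+\pi_n)\alpha_{n-1}$. So $\{\alpha_n\}$ is bounded.

\emph{The perturbation.} For $n\ge k$,
\[
e_n-\Phi_{n,k}e_k=Z_n+\sum_{j=k+1}^n\Phi_{n,j}p_j,\qquad Z_n=\sum_{j=k+1}^n\eta_j\Phi_{n,j}\xi_j .
\]
The sum involving $p_j$ has norm at most $\sum_{j>k}\|p_j\|$, which tends to zero in mean square as $k\to\infty$. Since $Z_{n+1}=(I-\eta_{n+1}A)Z_n+\eta_{n+1}\xi_{n+1}$, the process
\[
\|Z_n\|^2+\EE\Big[\sum_{j>n}\eta_j^2\|\xi_j\|^2\,\Big|\,\FF_n\Big],\qquad n\ge k,
\]
is a nonnegative supermartingale. Its initial mean is $\tau_k=\sum_{j>k}\eta_j^2\EE\|\xi_j\|^2$, which tends to zero. Hence $\EE\|Z_n\|^2\le\tau_k$, and the maximal inequality gives $\mathbb P(\sup_n\|Z_n\|>t)\le\tau_k/t^2$. Therefore, as $k\to\infty$,
\[
\omega_k=\sup_{n\ge k}\|e_n-\Phi_{n,k}e_k\|\to0\ \text{ in probability},\qquad
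\sup_{n\ge k}\EE\|e_n-\Phi_{n,k}e_k\|^2\to0 .
\]

\emph{Conclusion.} For fixed $k$, $\Phi_{n,k}e_k\to Pe_k$ pointwise, and in mean square by dominated convergence. So $\{e_n\}$ is Cauchy in mean square. Also $\limsup_{n,n'\to\infty}\|e_n-e_{n'}\|\le2\omega_k$ for every large $k$, so $\{e_n\}$ is almost surely Cauchy. Its limit is within $\omega_k$ of $Pe_k\in\ker A$ for every large $k$, and therefore lies in $\ker A$ almost surely.
\end{proof}

\end{document}
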